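# The Sample Complexity of Community Inference From Graph Signals When Most Nodes Are Hidden

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how many graph signals are needed to find communities when only about $n=N^\gamma$ randomly chosen nodes out of $N$ are observed. The graph is a two-community stochastic block model with mean degree $(\log N)^{\omega(1)}\le d\le N^{o(1)}$ and bias $\lambda=d^{-\theta+o(1)}$, where $0\le\theta<1/2$. The signals are white Gaussian noise passed through a fixed low-pass filter, from a class that includes the heat kernel. For $3/5<\gamma<1$, the sample complexity is**

$$N^{o(1)}\,(N/n)^{\min\{4,\;2/(1-2\theta)\}} .$$

**More generally, this holds for $\gamma>3\theta/(1+\theta)$ if $\theta<1/4$, and for $\gamma>1/2$ if $\theta\ge1/4$. Polynomial-time algorithms attain this bound, and no estimator improves its exponent. For $\gamma>1/2$, we also show that learning the entire graph takes $N^{o(1)}(N/n)^4$ samples. Thus, for $\gamma>3/5$, community inference is polynomially cheaper than graph learning exactly when $\theta<1/4$.**

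***Index Terms*—Community detection, graph signal processing, hidden nodes, sample complexity, stochastic block model.**

## I. Introduction

Network data often consist of signals recorded at a small part of a network whose edges are unknown. Wai, Eldar, Ozdaglar and Scaglione [1] asked whether the observed nodes can still be assigned to their communities in the complete graph. They modeled the data as the output of a low-pass graph filter and bounded the error of a spectral method. They also found experimentally that direct inference outperforms a two-step procedure that first learns a graph.

Two questions remain. The first is the cost of hiding nodes. The bounds in [1] are sufficient conditions, and their dependence on the network is carried by spectral gaps and other instance-dependent constants. The second is whether communities are intrinsically easier to infer than the graph. Both questions require lower bounds that apply to all estimators.

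Blind community inference with fully observed signals was studied in [2]–[4]. Work on graph learning with hidden nodes usually assumes that few nodes are hidden [5], or targets the subgraph on the observed nodes [6]. Closer to our setting, [7] learns latent Ising models of large girth, with a sample bound polynomial in $N/n$ and a lower bound linear in $N/n$. The method of [8] approximately reconstructs a random graph of constant mean degree from distances among about $N^{5/6}$ nodes. When the graph itself is given, the detection threshold is $d\lambda^2=1$ [9], [10], and graph distances are known to reveal communities [11], [12]. We know of no earlier matching bounds for community inference in sparse graphs from signals on a vanishing fraction of the nodes.

We answer both questions for the model in Section II. It has two communities, a degree that is superpolylogarithmic and subpolynomial, white Gaussian excitation, and $n=N^\gamma$ observed nodes on average. Put

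$$\kappa(\theta):=\min\{4,\ 2/(1-2\theta)\}.\tag{1}$$

Up to factors $N^{\varepsilon}$, with $\varepsilon>0$ arbitrary, our results are as follows.

- *(Algorithms)* If $\gamma>3\theta/(1+\theta)$, a direct method succeeds with $(N/n)^{2/(1-2\theta)}$ samples, without knowing the filter. If $\gamma>1/2$, a two-step method recovers the whole graph, and then its communities, from $(N/n)^4$ samples.
- *(Limits)* For every $\gamma$, no estimator beats random guessing with fewer than $\min\{(N/n)^{\kappa(\theta)},N^2\}$ samples. This is the main theorem. For $\gamma>1/2$, no estimator learns the graph with fewer than $(N/n)^4$ samples.

The two exponents have a simple origin. Nodes at distance $\ell$ have covariance about $d^{-\ell}$, so $m$ samples reveal distances up to the value of $\ell$ with $d^{2\ell}\approx m$. Each observed node then sees $(n/N)d^\ell$ others, whose labels have correlation $\lambda^\ell$ with its own. This suffices when $(n/N)(d\lambda^2)^\ell\gg1$, which gives the exponent $2/(1-2\theta)$. Alternatively, when $(n/N)d^{\ell/2}\gg1$, every hidden node can be located from the observed nodes around it. This gives the exponent $4$.

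The difficulty is to rule out anything better. The covariances below the noise level are individually invisible, but together they depend on every edge of the graph. We control them by removing the communities from distant edges while simultaneously adding noise.

Section II describes the model, Section III the algorithms, and Section IV the lower bounds. The longer proofs are in the appendices.

*Notation.* Limits are taken as $N\to\infty$, and "whp" means with probability $1-o(1)$. We write $a\lesssim b$ for $a\le N^{o(1)}b$. The letter $c$ denotes a positive constant that may change between occurrences. For a matrix, $\|\cdot\|$ is the spectral norm and $\|E\|_{\infty\to1}=\max_{\|x\|_\infty\le1}\|Ex\|_1$. Mutual information and entropy are denoted by $I$ and $H$.

## II. Signal and Graph Model

### A. Graph and Communities

The nodes $V=\{1,\dots,N\}$ have independent uniform labels $\sigma_x\in\{\pm1\}$. Given $\sigma$, each pair $e=xy$ is independently an edge of $G$ with probability

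$$p(1+\lambda\sigma_e),\qquad p:=d/N,\quad \sigma_e:=\sigma_x\sigma_y .$$

Let $A$ be the adjacency matrix and $D$ the degree matrix. Let $\mathcal B(z,r)$ be the ball of radius $r$ around $z$ in $G$.

*Assumption 1:* We have $\log d/\log\log N\to\infty$ and $\log d/\log N\to0$. Also $0<\lambda\le\lambda_0<1$ and $\lambda=d^{-\theta+o(1)}$, for fixed $\lambda_0$ and $\theta\in[0,1/2)$.

A constant ratio of the two edge probabilities corresponds to $\theta=0$. Set $L:=\log N/\log d$. We repeatedly use

$$L\to\infty,\qquad L^{O(1)}=d^{o(1)},\qquad d^{O(1)}L^{O(L)}=N^{o(1)}.$$

### B. Graph Signals

The graph shift operator is $S=D^{-1/2}AD^{-1/2}$, so $I-S$ is the normalized Laplacian. As in [1], the signals are

$$\boldsymbol y^{(i)}=\mathcal H(S)\boldsymbol x^{(i)}+\boldsymbol e^{(i)},\qquad i=1,\dots,m .$$

We take independent $\boldsymbol x^{(i)}\sim\mathcal N(0,I)$ and $\boldsymbol e^{(i)}\sim\mathcal N(0,\nu I)$, with $\nu\ge0$. Given $G$, the covariance is $g(S)$, where $g(z):=\mathcal H(z)^2+\nu=\sum_k g_kz^k$.

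*Assumption 2:* The series $g$ does not depend on $N$, is positive on $[-1,1]$, and has radius of convergence $R>1+\limsup\lambda$.

*Assumption 3:* For $k\ge1$, we have $g_k>0$ and $c^{-1}k^{-c}\le g_{k+1}/g_k\le c$.

Both assumptions hold for the heat kernel $\exp(-a(I-S))$ with $a>0$. They also hold for $(I-aS)^{-1}$ with $0<a<1/(1+\limsup\lambda)$. Only the algorithms need Assumption 3.

### C. Hidden Nodes and Inference Problems

Fix $\gamma\in(0,1)$, and put $n=N^\gamma$ and $\delta=n/N$. Each node belongs to the observed set $V_{\rm o}$ with probability $\delta$, independently of everything else. The data consist of $V_{\rm o}$ and the restrictions $Y$ of the $m$ signals to $V_{\rm o}$. Let $\widehat C$ be their sample covariance, and let $\sigma_{\rm o}$ be the restriction of $\sigma$ to $V_{\rm o}$.

- *Community inference* (Task A of [1]) asks for $\hat\sigma\in\{\pm1\}^{V_{\rm o}}$. An estimator *succeeds* if its overlap $|\langle\hat\sigma,\sigma_{\rm o}\rangle|/|V_{\rm o}|$ tends to $1$ in probability. It *fails* if the overlap tends to $0$ in probability.
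- *Graph learning* asks for a graph isomorphic to $G$, hidden nodes included.

## III. Direct and Two-Step Inference

### A. Inference Methods

Both methods start by thresholding $\widehat C$. Put $\tau_\ell:=g_\ell d^{-\ell}$.

*Lemma 1:* Let Assumptions 1–3 hold, and fix $\chi<1$ and $\varepsilon>0$. There is a constant $c$ such that the following holds whp. Whenever $1\le\ell\le\chi L$, $m\ge N^\varepsilon d^{2\ell}$ and $cL^2\tau_\ell/d\le\tau\le\tau_\ell/2$,

$$\widehat C_{uv}\ge\tau\iff {\rm dist}(u,v)\le\ell\qquad\text{for all distinct }u,v\in V_{\rm o}.$$

The proof is in Appendix B. We call such a threshold *$\ell$-admissible*.

For a symmetric matrix $T$, define its modularity matrix

$${\rm Mod}(T):=T-T\mathbf 1\mathbf 1^\top T/(\mathbf 1^\top T\mathbf 1).$$

The subroutine $\texttt{cluster}(T)$ maximizes $\langle{\rm Mod}(T),X\rangle$ over $X\succeq0$ with unit diagonal. It returns the signs of a leading eigenvector of the maximizer. Our analysis of this subroutine follows [13].

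**Algorithm 1: Direct Inference.**

1. Input $\widehat C$ and a threshold $\tau$.
2. Set $T_{uv}=1$ if $u\ne v$ and $\widehat C_{uv}\ge\tau$, and $T_{uv}=0$ otherwise.
3. Output $\texttt{cluster}(T)$.

The second method represents each node $z\in V$ by the set $Q_z:=V_{\rm o}\cap\mathcal B(z,r)$. Call two observed nodes *close* if their distance is at most $2r$.

**Algorithm 2: Two-Step Inference.**

1. Input $\widehat C$, integers $r,k$, and $\delta,d,g$. Using admissible thresholds, determine which observed pairs are within distances $r$, $2r$ and $2r+1$.
2. For each $k$-tuple of observed nodes, let $Q^0$ consist of the observed nodes close to all its members. Let $Q$ consist of those close to at least half of $Q^0$.
3. Keep $Q$ if its members are pairwise close and $|Q|\ge\delta d^{r-1/4}$. The inclusion-maximal sets kept are the nodes of $\widehat G$.
4. Join two of these sets if all distances between their members are at most $2r+1$. Identify each $u\in V_{\rm o}$ with the set $Q_u$, which is known from line 1.
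5. Order the nodes of $\widehat G$ uniformly at random and apply $\texttt{cluster}$ to its adjacency matrix. Output $\widehat G$ and the labels of $V_{\rm o}$.

For constant $k$, both algorithms run in polynomial time.

### B. Performance Analysis

*Theorem 1:* Let Assumptions 1–3 hold. Suppose that $\gamma>3\theta/(1+\theta)$ and $m\ge N^\varepsilon(N/n)^{2/(1-2\theta)}$ for a fixed $\varepsilon>0$. Put $t_0=(1-\gamma)/(1-2\theta)$, and fix

$$t_0<t_1<t_2<\min\{t_0+\varepsilon/2,\ 1/(1+\theta)\}.$$

Then Algorithm 1 succeeds with $\tau=N^{-t}$, where $t$ is drawn uniformly from $[t_1,t_2]$.

The condition on $\gamma$ is equivalent to $t_0<1/(1+\theta)$. The random threshold removes any need to know the filter. The proof is in Appendix C.

*Theorem 2:* Let Assumptions 1–3 hold. Suppose that $\gamma>1/2$ and $m\ge N^\varepsilon(N/n)^4$ for a fixed $\varepsilon>0$. Fix $t$ with $1-\gamma<t<\min\{1/2,\,1-\gamma+\varepsilon/4\}$. Take $r=\lceil tL\rceil$ and a sufficiently large constant $k$. Then Algorithm 2 learns the graph whp, and its community estimate succeeds.

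The proof is in Appendix D.

## IV. Fundamental Limits

### A. Lower Bound for Community Inference

*Theorem 3:* Let Assumptions 1 and 2 hold, and fix $\gamma\in(0,1)$ and $\varepsilon>0$. If

$$m\le N^{-\varepsilon}\min\{(N/n)^{\kappa(\theta)},\ N^2\},$$

then every estimator of the communities fails, even one that knows $d$, $\lambda$ and $g$.

The proof divides the graph into a part near the observed nodes and a remainder. We make this division independently of the labels.

Fix $1+\limsup\lambda<\rho<R_1<R$. Draw an Erdős–Rényi graph $G^+$ with edge probability $\rho p$, independently of $\sigma$. Obtain $G$ by keeping each edge $e$ of $G^+$ with probability $(1+\lambda\sigma_e)/\rho$. For an integer $h\ge1$, let

$$U:=\{x:{\rm dist}_{G^+}(x,V_{\rm o})<h\}.$$

A pair of nodes is *inner* if it meets $U$, and *outer* otherwise. Let $\mathcal I$ record $V_{\rm o}$ and the membership of every inner pair in $G^+$ and in $G$. Given $(\sigma,\mathcal I)$, the outer pairs remain independent, with their original laws.

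The first step uses information percolation [14], [15].

*Proposition 1:* Let Assumption 1 hold. Suppose that, for a fixed $\varepsilon'>0$,

$$\delta\,\max\{d,(d\lambda^2)^2\}^{h}\le N^{-\varepsilon'}.\tag{2}$$

Then $I(\sigma_{\rm o};\mathcal I\mid V_{\rm o})=o(n)$.

For the second step, fix $\xi>0$ small enough that

$$\Delta:=(1+\xi)\rho d,\qquad w:=\frac{\exp(\xi)}{R_1(1-\xi)d}\qquad\text{satisfy}\qquad w\Delta\le1-\xi .\tag{3}$$

Let $\widetilde Y$ be the data obtained when each degree in $D$ is replaced by its maximum with $(1-\xi)d$. Whp no degree changes, so $\widetilde Y=Y$.

*Proposition 2:* Let Assumptions 1 and 2 and condition (2) hold. If $2h\le L$ and $m\le N^{-\varepsilon'}d^{4h}$, then $I(\sigma;\widetilde Y\mid\mathcal I)=o(n)$.

These propositions are proved in Appendices E and F. The second proof pays for a change of measure with the entropy dissipated by added noise. That idea is familiar from reverse transport inequalities [16], [17]. Here it is applied to the law of a hidden graph.

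*Proof of Theorem 3:* Let $h$ be the least integer with $d^{4h}\ge mN^{\varepsilon/2}$. Then

$$d^{4h}\lesssim N^{-\varepsilon/2}\min\{\delta^{-4},\ \delta^{-2/(1-2\theta)},\ N^2\}.$$

Hence $2h\le L$, $\delta d^h\lesssim N^{-\varepsilon/8}$, and $\delta(d\lambda^2)^{2h}\lesssim N^{-\varepsilon(1-2\theta)/4}$. Both propositions apply, and the chain rule gives $I(\sigma_{\rm o};\widetilde Y\mid V_{\rm o})=o(n)$.

For an estimator based on $(V_{\rm o},\widetilde Y)$, put $\psi=\langle\hat\sigma,\sigma_{\rm o}\rangle^2/(4|V_{\rm o}|)$. If the data were independent of the labels, we would have $\mathbb E\exp(\psi)\le\sqrt2$. The Donsker–Varadhan inequality therefore gives $\mathbb E\psi\le o(n)+\log\sqrt2$. Since $|V_{\rm o}|=(1+o(1))n$ and $\widetilde Y=Y$ whp, every estimator fails. ∎

### B. Consequences and Comparison With Graph Learning

Theorems 1–3 give the sample complexity.

*Corollary 1:* Let Assumptions 1–3 hold. Suppose that either $\theta<1/4$ and $\gamma>3\theta/(1+\theta)$, or $\theta\ge1/4$ and $\gamma>1/2$. For each fixed $\varepsilon>0$:

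- a polynomial-time estimator succeeds if $m\ge N^\varepsilon(N/n)^{\kappa(\theta)}$;
- every estimator fails if $m\le N^{-\varepsilon}(N/n)^{\kappa(\theta)}$.

This covers every $\theta$ when $\gamma>3/5$. For constant $\lambda$, it covers every $\gamma$ and gives the exponent $2$.

*Theorem 4:* Let Assumptions 1 and 2 hold. Suppose that $\gamma>1/2$ and $m\le N^{-\varepsilon}(N/n)^4$ for a fixed $\varepsilon>0$. Then every estimator of the graph is isomorphic to $G$ with probability $o(1)$.

The proof is in Appendix G. Thus, for $\gamma>3/5$, direct inference has a polynomial advantage over graph learning when $\theta<1/4$. When $\theta\ge1/4$, learning the whole graph first already attains the optimal exponent.

The blind inference bounds of [1] suggest that the number of observed nodes matters little. On sparse graphs, however, too few observed nodes can make inference impossible for every sample size.

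*Corollary 2:* Let Assumption 1 hold. Let $\mathcal H$ be any polynomial filter of order $P$, possibly depending on $N$. Allow arbitrary excitation and noise that are independent of $(\sigma,G,V_{\rm o})$. If, for a fixed $\varepsilon>0$,

$$n\le N^{1-\varepsilon}\big/\max\{d,(d\lambda^2)^2\}^{P},$$

then every estimator fails, whatever the value of $m$.

*Proof:* Take $\rho=2$ and $h=P+1$. The observed rows of $\mathcal H(S)$ are determined by $\mathcal I$. Apply Proposition 1 and the last paragraph of the proof of Theorem 3. ∎

## V. Conclusion

In the range of Corollary 1, community inference with hidden nodes has sample complexity $N^{o(1)}(N/n)^{\kappa(\theta)}$. The exponent changes form at $d\lambda^4=d^{o(1)}$, well above the detection threshold for a known graph.

Two ranges of $\gamma$ remain open. For $\theta<1/4$ and $2\theta<\gamma\le3\theta/(1+\theta)$, we prove the lower bound but not a matching upper bound. For $\gamma\le\min\{2\theta,1/2\}$, we prove that $N^{2-o(1)}$ samples are necessary, but do not know whether polynomially many suffice. Logarithmic and bounded degrees are not covered.

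## Appendix A: Counting Walks

The *excess* of a graph is its number of edges minus its number of nodes. Let $B_i(x,y)$ count the nonbacktracking walks of length $i$ from $x$ to $y$.

*Lemma 2:* Fix $\chi\in(0,1)$ and put $\chi'=(1+\chi)/2$. Consider a graph on $V$ with independent edges of probabilities $O(p)$. With probability at least $1-N^{-6}$, the following hold.

1. Every subgraph with $v\le N^{(1-\chi')/3}$ nodes has excess at most $v/(\chi'L)+c$.
2. For all $x,y$, the union of the nonbacktracking walks from $x$ to $y$ of length at most $\chi L$ has $O(L)$ nodes, bounded cycle rank and bounded degrees. In particular, $B_i(x,y)\le c^L$ for $i\le\chi L$.

Moreover, whp $B_i(x,y)=O(L^2)$ for all $x,y$ and $i\le\chi L$.

*Proof:* The expected number of subgraphs with $v$ nodes and excess $j\ge1$ is at most

$$\binom Nv\binom{\binom v2}{v+j}(cp)^{v+j}\le(cd)^{v+j}(v/N)^j.\tag{4}$$

For $v$ as in part 1 and $j=\lceil v/(\chi'L)+16/(1-\chi')\rceil$, this is at most $N^{-(1-\chi')j/2}\le N^{-8}$. Summing over $v$ proves part 1.

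For part 2, add the walks one at a time, using only walks that contribute a new edge. Each walk after the first increases the excess, because it creates no new leaf. After $j$ walks, part 1 gives $j-2\le j(\chi L+1)/(\chi'L)+c$. Hence $j=O(1)$, and the union has $O(L)$ nodes and bounded excess. Its only possible leaves are $x$ and $y$, so its degrees are bounded.

Finally, (4) shows that whp no subgraph on at most $\chi L+1$ nodes has positive excess. Each walk under consideration then contains at most one cycle. Given its length, it is either a path, or is determined by an oriented cycle and the paths joining that cycle to $x$ and $y$. Bounded cycle rank leaves $O(1)$ choices of cycle and $O(L)$ choices for each path. ∎

If the maximum degree is at most $d_+$, then

$$B_i(x,y)\le d_+^{\,i-j}\max_{x'}B_j(x',y)\quad(i\ge j),\qquad (A^k)_{xy}\le\sum_{i+2a=k}\binom ka d_+^{\,a}B_i(x,y).\tag{5}$$

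For the second bound, lift the walk to the universal cover and specify its $a$ steps away from its endpoint. We combine (5) with the standard identity

$$\sum_{a\ge0}\binom{i+2a}{a}z^a=\frac1{\sqrt{1-4z}}\Big(\frac{1-\sqrt{1-4z}}{2z}\Big)^i\le(1+cz)^{i+1},\qquad 0<z\le\tfrac18 .\tag{6}$$

For the graphs in Lemma 2, $\|A-\mathbb EA\|\le c\sqrt d$ with probability at least $1-N^{-6}$ [18, Th. 5.2]. We apply these facts to $G^+$, and to $G$ given $\sigma$. By Chernoff bounds, whp $|\sigma^\top\mathbf1|\le N^{2/3}$ and all degrees of $G$ lie between $d_\pm:=d(1\pm d^{-1/3})$. Note that $(d_\pm/d)^{O(L)}=1+o(1)$.

## Appendix B: Proof of Lemma 1

Suppose that ${\rm dist}(u,v)=j\le\ell$. A single geodesic gives $g(S)_{uv}\ge(1-o(1))\tau_j\ge(1-o(1))\tau_\ell$.

Suppose instead that ${\rm dist}(u,v)>\ell$. By (5), (6) and $g_{i+2a}\le c^{2a}g_i$,

$$g(S)_{uv}\le\sum_{i>\ell}g_i\,d_-^{-i}(1+c/d)^{i+1}B_i(u,v).$$

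Fix $\chi_1\in(\chi,1)$ and put $i_0=\lfloor\chi_1L\rfloor$. By Lemma 2, the terms with $i\le i_0$ total $O(L^2\tau_\ell/d)$. By (5), the remaining terms total at most

$$cL^2d_+^{-i_0}\sum_i g_i(1+o(1))^i\lesssim N^{-\chi_1}.$$

This is $o(\tau_\ell/d)$, because $g_\ell\ge L^{-O(L)}=N^{-o(1)}$.

Finally, Bernstein's inequality gives $\max_{u,v}|\widehat C_{uv}-g(S)_{uv}|=O(\sqrt{\log N/m})$ whp. This error is also $o(\tau_\ell/d)$. ∎

## Appendix C: Proof of Theorem 1

*Lemma 3:* Let $T=\alpha ab^\top+\beta ss^\top+E$ be symmetric of order $q\to\infty$, with $s\in\{\pm1\}^q$ and $0<\beta\le\alpha$. Suppose that $\|a-\mathbf1\|_1$, $\|b-\mathbf1\|_1$ and $|s^\top\mathbf1|$ are $o(q)$, and that $\|E\|_{\infty\to1}=o(\beta q^2)$. Then $\texttt{cluster}(T)$ has overlap $1-o(1)$ with $s$.

*Proof:* Write $\alpha ab^\top=\Sigma\,\bar a\bar b^\top$, where $\bar a$ and $\bar b$ have sum one and $\Sigma\sim\alpha q^2$. Put $F=\beta ss^\top+E$, $f_1=F\mathbf1$, $f_2=F^\top\mathbf1$ and $f_0=\mathbf1^\top F\mathbf1$. Then $\|f_1\|_1$, $\|f_2\|_1$ and $|f_0|$ are $o(\beta q^2)$, and

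$${\rm Mod}(T)=F-\frac{\Sigma\bar af_2^\top+\Sigma f_1\bar b^\top+f_1f_2^\top-\Sigma f_0\bar a\bar b^\top}{\Sigma+f_0}.$$

Thus $E'={\rm Mod}(T)-\beta ss^\top$ satisfies $\|E'\|_{\infty\to1}=o(\beta q^2)$. Grothendieck's inequality gives $|\langle E',X\rangle|\le2\|E'\|_{\infty\to1}$ for every feasible $X$. Comparing the maximizer $\widehat X$ with $ss^\top$ yields $s^\top\widehat Xs\ge(1-o(1))q^2$. Since $\widehat X\succeq0$ has trace $q$, its leading unit eigenvector is within $o(1)$ of $\pm s/\sqrt q$. ∎

*Step 1: The threshold.* Successive values of $\tau_\ell$ differ by factors $d^{1+o(1)}$. The gaps between successive admissible intervals span factors of only $L^{O(1)}$. Hence whp $N^{-t}$ is $\ell$-admissible for some $\ell=(t+o(1))L$. Condition on such a $t$. The choice of $t_1,t_2$ ensures that Lemma 1 applies and that, for some $c_0>0$,

$$\delta(d\lambda^2)^\ell\ge N^{c_0},\qquad d^\ell/N\le N^{-c_0}\lambda^\ell.\tag{7}$$

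So $T$ is the restriction to $V_{\rm o}$ of the $N\times N$ matrix $\overline T_{xy}=1\{1\le{\rm dist}(x,y)\le\ell\}$.

*Step 2: Comparison with walk counts.* The matrix $\sum_{j=1}^\ell B_j-\overline T$ is nonnegative. Its entry sum is at most the number of nonbacktracking walks of length at most $\ell$ of the following two kinds.

- The walk repeats a node. Its segment up to the first repetition has equally many nodes and edges. On the event that degrees are at most $d_+$, the expected number of these walks is $\lesssim d^\ell$.
- The walk is a path, and another path of length at most $\ell$ has the same ends. Then it has a detour of length at most $\ell$ whose interior avoids it. The expected number is at most $\sum_{i,j\le\ell}N(2d)^j(\ell+1)^2(2d)^i/N\lesssim d^{2\ell}$.

By Markov's inequality, the entry sum is $\lesssim d^{2\ell}$ whp.

*Step 3: Spectrum of the walk counts.* We have $B_1=A$, $B_2=A^2-D$, and $B_{j+1}=AB_j-(D-I)B_{j-1}$ for $j\ge2$. Let $B'_j$ be the upper left block of $M^j$, where

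$$M=\begin{pmatrix}A&-(D-I)/\sqrt d\\ \sqrt d\,I&0\end{pmatrix}.$$

The recursion gives $B_j=B'_j-B'_{j-2}$, with $B'_j=0$ for $j<0$. Therefore $\sum_{j=1}^\ell B_j=B'_\ell+B'_{\ell-1}-I$.

The matrix $M$ is within $O(\sqrt d)$ of a symmetric matrix of rank two with nonzero eigenvalues $d$ and $d\lambda$. The corresponding eigenvectors are $\mathbf1$ and the component of $\sigma$ orthogonal to $\mathbf1$, padded with zeros. Since $d\lambda\gg\sqrt d$, we can integrate the resolvent over circles of radius $(1-\lambda_0)d\lambda/3$ around $d$ and $d\lambda$, and radius $c\sqrt d$ around $0$. This gives

$$M^j=\mu_1^j\Pi_1+\mu_2^j\Pi_2+O\big((c\sqrt d)^j\big).$$

Here $\mu_1=d+O(\sqrt d)$ and $\mu_2=d\lambda+O(\sqrt d)$ are real. The $\Pi_i$ are real rank-one projections within $o(1)$ of the unperturbed ones.

Put $\alpha=(\mu_1^\ell+\mu_1^{\ell-1})/N$ and $\beta=(\mu_2^\ell+\mu_2^{\ell-1})/N$, so that $\beta=N^{-1+o(1)}(d\lambda)^\ell$. Step 2 and the second inequality in (7) give

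$$\overline T=\alpha ab^\top+\beta\sigma\sigma^\top+E,\qquad \|E\|_{\infty\to1}=o(\beta N^2),$$

where $\|a-\mathbf1\|_2$ and $\|b-\mathbf1\|_2$ are $o(\sqrt N)$.

*Step 4: Restriction to the observed nodes.* Let $E_{\rm o}$ be the principal submatrix of $E$ on $V_{\rm o}$. Let $\|E\|_{\rm col}$ be the sum of the Euclidean norms of the columns. By [19, Th. 1.5], expectation over $V_{\rm o}$ satisfies

$$\mathbb E\|E_{\rm o}\|_{\infty\to1}\le c\Big(\delta^2\|E\|_{\infty\to1}+\delta\sum_x|E_{xx}|+\delta^{3/2}\big(\|E\|_{\rm col}+\|E^\top\|_{\rm col}\big)\Big).$$

Each column of $\overline T$ has $O(d^\ell)$ ones. Also $\beta\le\alpha\lesssim d^\ell/N$ and $d^\ell\le N$. The last two terms are therefore $\lesssim\delta^{3/2}Nd^{\ell/2}$, which is $o(\beta n^2)$ by the first inequality in (7).

Thus $\|E_{\rm o}\|_{\infty\to1}=o(\beta n^2)$ whp. The other hypotheses of Lemma 3 pass to $V_{\rm o}$ by Markov's and Chebyshev's inequalities. ∎

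## Appendix D: Proof of Theorem 2

Line 1 of Algorithm 2 is correct whp by Lemma 1. Fix $\chi\in(2t,1)$ for Lemma 2. Put $\mu=\delta d^r$, which is at least a positive power of $N$.

*Step 1: Intersections of balls.* There are $(1+o(1))d^r$ nonbacktracking walks of length $r$ from each node, and $O(L^2)$ of them end at any given node. Chernoff bounds therefore give, whp for all $z$ and $i\ge0$,

$$|Q_z|\ge\mu/(cL^2),\qquad |V_{\rm o}\cap\mathcal B(z,r+i)|\le c\mu(2d)^i.\tag{8}$$

Let $a\le2r+1$ and $u\in\mathcal B(z,r)\cap\mathcal B(z',a)$. Concatenate geodesics from $z$ to $u$ and from $u$ to $z'$, and cancel the backtracking at $u$. The result is a nonbacktracking walk of some length $i\ge{\rm dist}(z,z')$. It passes within distance $\lfloor(r+a-i)/2\rfloor$ of $u$. Hence the number of such $u$ is at most

$$\sum_{i={\rm dist}(z,z')}^{r+a}2(i+1)B_i(z,z')\,d_+^{\lfloor(r+a-i)/2\rfloor}.$$

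Use $B_i\le cL^2d_+^{\max\{0,\,i-\lfloor\chi L\rfloor\}}$, and then a Chernoff bound for $V_{\rm o}$. For some $c_0>0$, whp for all $z,z'$ and $a\le2r+1$,

$$|Q_z\cap\mathcal B(z',a)|\le\mu L^c\big(d^{\lfloor(a-r-{\rm dist}(z,z'))/2\rfloor}+N^{-c_0}\big).\tag{9}$$

In particular,

$${\rm dist}(z,z')>a-r\quad\Longrightarrow\quad|Q_z\cap\mathcal B(z',a)|\le\mu d^{-1+o(1)}<|Q_z|.\tag{10}$$

Taking $a=r$ shows that no $Q_z$ is contained in another.

*Step 2: Every $Q_z$ is found.* Choose the $k$-tuple uniformly from $Q_z^k$. Then $Q^0\supseteq Q_z$. By (8) and (9) with $a=2r$,

$$\mathbb E|Q^0\setminus Q_z|\le L^{ck}\Big(\mu\sum_{i\ge1}(2d)^id^{-ki/2}+N^{1-c_0k}\Big)\le\mu/d$$

if $k\ge6$ and $c_0k>2$. Some tuple attains this bound. For that tuple, (10) with $a=2r$ shows that line 2 returns exactly $Q_z$. This set passes the test in line 3.

*Step 3: Three nodes in one ball.* We claim that, for a large enough constant $q$, any $q$ pairwise close nodes include three in a common ball of radius $r$.

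Form a union of geodesics between all pairs, starting with the $q-1$ geodesics from one node. Suppose that $j$ of the later geodesics add an edge. Each of them increases the excess, so Lemma 2 gives $j-1\le(q+j)\chi/\chi'+c$. Thus $j$, and by Lemma 2 also the excess, is $O(q)$, with constants independent of $q$.

Cut the union at the $q$ given nodes and at all nodes of degree at least three. Every leaf is one of the given nodes, so this produces $O(q)$ segments. Each geodesic is a concatenation of whole segments. Assign it to one of these that contains its midpoint.

For large $q$, some segment receives five of the $\binom q2$ geodesics. Each of the five has one endpoint within distance $r$ of the segment's left end, and the other within distance $r$ of its right end. Two left endpoints and two right endpoints form at most four pairs. One side therefore has three distinct endpoints, proving the claim.

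*Step 4: No other set survives.* Let $Q$ pass the test in line 3. By Step 3, a random triple from $Q$ lies in a ball of radius $r$ with probability at least $1/\binom q3$.

The center can be taken on a path of length at most $2r$ between two members of the triple. To see this, take a shortest-path tree from any center, and move the center to the subtree spanned by the triple. By Lemma 2, each pair supplies only $O(L)$ possible centers. Consequently,

$$1\Big/\binom q3\le cL\max_z|Q\cap Q_z|/|Q|.$$

Some $z$ thus has $|Q\cap Q_z|\ge\mu d^{-1/4-o(1)}$. Every member of $Q$ is close to all these nodes, so (10) with $a=2r$ forces $Q\subseteq Q_z$. The nodes of $\widehat G$ are therefore exactly the $N$ sets $Q_z$.

*Step 5: Edges and labels.* Adjacent nodes pass the test in line 4. Suppose that ${\rm dist}(z,z')\ge2$. By (10) with $a=r+1$, some $v\in Q_{z'}$ has ${\rm dist}(z,v)\ge r+2$. By (10) with $a=2r+1$, some $u\in Q_z$ has ${\rm dist}(u,v)>2r+1$. Hence $z\mapsto Q_z$ is an isomorphism.

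Since $A=p\mathbf1\mathbf1^\top+p\lambda\sigma\sigma^\top+O(\sqrt d)$ in spectral norm, Lemma 3 shows that line 5 misclassifies $o(N)$ nodes. On the event of exact reconstruction, line 5 can be coupled to clustering a uniformly reordered copy of $G$. The error set of that procedure is independent of $V_{\rm o}$, so whp it contains $o(n)$ observed nodes. ∎

## Appendix E: Proof of Proposition 1

Condition on $V_{\rm o}$. We may assume $|V_{\rm o}|\le2n$, since the complement has probability $\exp(-\Omega(n))$. Note that (2) implies $h\le L$.

We use [14, Th. 2] in the following form. Suppose that uniform binary labels are observed through independent channels on the edges of a fixed graph, each with Kullback–Leibler contraction coefficient at most $\eta$. Open each edge independently with probability $\eta$. Then, for a node $u$ and a node set $W$,

$$I(\sigma_u;\sigma_W\mid\text{observations})\le\log2\cdot\mathbb P(u\text{ is joined to }W\text{ by an open path}).$$

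Reveal $G^+$, and take as observations the indicators $A_e$ on its inner edges. The contraction coefficient of a binary-input channel is at most the squared Hellinger distance between its two output laws [20]. We may thus take $\eta=\min\{1,2\lambda^2/(\rho-1)\}$. The labels are independent, and by sign symmetry each single label is independent of the observations. Hence

$$I(\sigma_{\rm o};\mathcal I)\le\log2\sum_{u\in V_{\rm o}}\mathbb P(u\text{ is joined to }V_{\rm o}\setminus\{u\}\text{ by open inner edges}).\tag{11}$$

Run a breadth-first search of $G^+$ from $V_{\rm o}$ to depth $h$, querying only pairs that lead to undiscovered nodes. It produces a forest that contains both ends of every inner edge. Whp its degrees are at most $2\rho d$. Given the search, every other pair of forest nodes is either known to be absent, or is independently present with probability $\rho p$.

Let $J_{xy}=\eta^j$ if $x,y$ are at distance $j$ in the forest, and $J_{xy}=0$ if they lie in different trees. Then

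$$a:=\max_{u\in V_{\rm o}}\sum_xJ_{ux}\lesssim(d\lambda^2)^h.$$

Grouping pairs by the depth $i$ of their last common ancestor gives

$$b:=\sum_{x,y}J_{xy}\lesssim n\max_{0\le i\le h}d^i(d\lambda^2)^{2(h-i)}=n\max\{d,(d\lambda^2)^2\}^h.$$

A path between two roots alternates between forest paths and $k\ge1$ other edges. Given the search, each probability in (11) is therefore at most

$$\sum_{k\ge1}(\rho p)^k\,2na^2\,b^{k-1}.$$

By (2), both $pna^2$ and $pb$ tend to zero. So (11) is $o(n)$. ∎

## Appendix F: Proof of Proposition 2

Rescale the signals so that $g\ge2$ on $[-1,1]$. Let $C(G)$ be the covariance of one observed signal, computed with the modified degrees. The modified shift has norm at most one, so $2I\preceq C(G)\preceq cI$ for every graph $G$.

### Step 1: The effect of one edge

Let $A^+$ be the adjacency matrix of $G^+$, and define

$$\Gamma:=\sum_{k\ge0}w^k(A^+)^k,\qquad K(x,x'):=\sum_{u\in V_{\rm o}}\Gamma(x,u)\Gamma(u,x').$$

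There is an event $\mathcal E$, determined by $(G^+,V_{\rm o})$ and of probability at least $1-N^{-5}$, on which the following hold.

1. We have $|V_{\rm o}|\le2n$, the degrees of $G^+$ are at most $\Delta$, and $\|A^+-\rho p\mathbf1\mathbf1^\top\|\le c\sqrt d$.
2. Parts 1 and 2 of Lemma 2 hold for $G^+$ with $\chi=1/2$.
3. For every $x\notin U$, we have $\sum_{u\in V_{\rm o}}\Gamma(x,u)\lesssim d^{-h}$.

Only the third property needs proof. By (3), the rows of $\Gamma$ sum to at most $1/\xi$. If ${\rm dist}_{G^+}(x,u)\ge h$, then (5), (6) and Lemma 2 give

$$\Gamma(x,u)\le c^L\Delta^{-h}\sum_{i\ge h}(w\Delta)^i(1+c/d)^{i+1}\lesssim d^{-h}.$$

Given $G^+$, the sum of these entries over observed $u$ has independent terms and mean at most $\delta/\xi\le d^{-h}/\xi$. A Chernoff bound proves property 3.

Consequently, on $\mathcal E$, with all indices outside $U$,

$$\max K(x,x')\lesssim d^{-2h},\qquad\sum_xK(x,x)\lesssim nd^{-h},\qquad\sum_{x,x'}K(x,x')^2\lesssim nd^{-2h}.\tag{12}$$

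The last bound uses $\sum_{x,x'}K(x,x')\le2n/\xi^2$.

Let $e=xy$ be an outer pair that is not in $G^+$. Expanding $g$ gives

$$\big(C(G+e)-C(G)\big)_{uv}=\sum_\pi f_\pi,\qquad|f_\pi|\le c\exp(-\xi|\pi|)\,w^{|\pi|}.\tag{13}$$

The sum is over walks $\pi$ from $u$ to $v$ in $G^++e$ that visit $x$ or $y$. The term $f_\pi$ is the change in the weight of $\pi$, and the bound follows from $|g_k|\le cR_1^{-k}$. This term depends only on the indicators $A_{e''}$ of the edges $e''$ of $G^+$ that meet $\pi$.

Cut $\pi$ at its first and last visits to $\{x,y\}$, and remove its $q\ge0$ traversals of $e$. This leaves two *legs*, each joining an observed node to $x$ or $y$. It also leaves $q+1$ *middle pieces*, possibly of length zero, with ends in $\{x,y\}$. All these pieces are walks in $G^+$.

There are at most $2^{q+2}$ patterns of ends. The total weight of the patterns, traversals and middle pieces is bounded, even with an extra factor $q+2$:

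$$\sum_{q\ge0}(q+2)\,2^{q+2}w^q\xi^{-(q+1)}\le c.\tag{14}$$

Thus (13) is at most $c(\Gamma(u,x)+\Gamma(u,y))(\Gamma(v,x)+\Gamma(v,y))$ in absolute value, and

$$\|C(G+e)-C(G)\|_{\rm F}\le c\big(K(x,x)+K(y,y)\big).\tag{15}$$

Of the conditions on $h$, this step used only $2h\le L$ and $\delta d^h\le1$.

### Step 2: Interpolation with added noise

For $s\in[0,1]$, let $\mathbb P_s$ be the model with bias $\lambda$ on inner pairs and $s\lambda$ on outer pairs. The joint law of $(\sigma,G^+,\mathcal I)$ does not depend on $s$.

Condition on $(\sigma,\mathcal I)$. Given $G$, take independent $W\sim\mathcal N(0,C(G)-2I)^{\otimes m}$ and $Z\sim\mathcal N(0,I)^{\otimes m}$, and put

$$Y_s=W+\sqrt{1+s}\,Z.$$

Let $P_s$ be the density of $Y_s$ when $G$ is drawn from $\mathbb P_s$. Let $P'_s$ be its density when $G$ is drawn from $\mathbb P_0$. Then $P_0=P'_0$, and $P_1$ is the conditional density of $\widetilde Y$. Since $P'_1$ depends only on $\mathcal I$,

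$$I(\sigma;\widetilde Y\mid\mathcal I)\le\mathbb E\,{\rm KL}(P_1\|P'_1).$$

Put $\varphi=\log(P_s/P'_s)$ and $\Phi(G)=\mathbb E[\varphi(Y_s)\mid G]$. Both densities are finite mixtures of the same nondegenerate Gaussians. Comparing their mixing weights gives $|\varphi|\le cN^2$. Moreover, $\nabla\varphi$ grows at most linearly. We may therefore differentiate the mixing weights and the noise variance, and integrate by parts:

$$\frac{d}{ds}{\rm KL}(P_s\|P'_s)=\sum_{e\ \rm outer}p\lambda\sigma_e\,\mathbb E_s[\Phi(G+e)-\Phi(G-e)]-\frac12\mathbb E_s\|\nabla\varphi(Y_s)\|^2.\tag{16}$$

The difference $\Phi(G+e)-\Phi(G-e)$ is independent of the state of $e$. Its expectation thus equals

$$(1-\rho p)^{-1}\,\mathbb E_s\big[1\{e\notin G^+\}\,(\Phi(G+e)-\Phi(G))\big].$$

Put $\Theta_e=(C(G+e)-C(G))/(1+s)$. On $\mathcal E$, its norm is $o(1)$ by (12) and (15). Let $R_e$ be the density of $\mathcal N(0,I+\Theta_e)^{\otimes m}$ relative to $\mathcal N(0,I)^{\otimes m}$. Changing the law of $Z$ gives

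$$\Phi(G+e)=\mathbb E[\varphi(Y_s)R_e(Z)\mid G].$$

The sum in (16) is therefore at most $\mathbb E_s[1_{\mathcal E}\,\varphi(Y_s)\Psi]+cN^4\,\mathbb P_s(\mathcal E^c)$, where

$$\Psi:=\frac{p\lambda}{1-\rho p}\sum_{e\ {\rm outer},\ e\notin G^+}\sigma_e\,(R_e(Z)-1).$$

The function $\Psi$ has mean zero in $Z$. By the Cauchy–Schwarz and Gaussian Poincaré inequalities,

$$\mathbb E_Z[\varphi(Y_s)\Psi]\le\big(2\,\mathbb E_Z\|\nabla\varphi(Y_s)\|^2\;\mathbb E_Z\Psi^2\big)^{1/2}\le\tfrac12\mathbb E_Z\|\nabla\varphi(Y_s)\|^2+\mathbb E_Z\Psi^2.$$

The negative term in (16) absorbs this gradient term. Integrating in $s$ and averaging over $(\sigma,\mathcal I)$ gives

$$I(\sigma;\widetilde Y\mid\mathcal I)\le\sup_s\mathbb E_s[1_{\mathcal E}\Psi^2]+O(1/N).\tag{17}$$

### Step 3: Expansion of the second moment

From now on, condition only on a realization of $(G^+,V_{\rm o})$ in $\mathcal E$. The labels are then independent and uniform.

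A Gaussian integral gives $\mathbb E_Z[R_eR_{e'}]=\det(I-\Theta_e\Theta_{e'})^{-m/2}$. Expanding the determinant by the cycle formula,

$$\mathbb E_Z[(R_e-1)(R_{e'}-1)]=\sum_{k\ge1}\frac1{k!}\sum_{\zeta\in\mathfrak S_k}\Big(\frac m2\Big)^{{\rm cyc}(\zeta)}\sum_{u,v\in V_{\rm o}^k}\prod_{i=1}^k\Theta_e(u_i,v_i)\,\Theta_{e'}(v_i,u_{\zeta(i)}).\tag{18}$$

Here ${\rm cyc}(\zeta)$ is the number of cycles of the permutation $\zeta$. For each $k$, the coefficients sum to at most $m^k$.

Write $e=xy$ and $e'=x'y'$. We call the four symbols $x,y,x',y'$ *terminals*; they need not denote distinct nodes. Substitute (13) into (18). Each term is indexed by a system $\mathcal D$ of $2k$ walks, of total length $|\mathcal D|$. Its value $f_{\mathcal D}$, without the coefficient, satisfies

$$|f_{\mathcal D}|\le\bar f_{\mathcal D}:=c^k\exp(-\xi|\mathcal D|)\,w^{|\mathcal D|}.$$

The $4k$ legs meet in pairs at the observed nodes $u_i,v_i$. They form $2k$ *links*, each joining a terminal $a$ of $e$ to a terminal $a'$ of $e'$. Summing the weight of a link over its two legs and its observed node gives at most $K(a,a')$. By (12),

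$$m\,(\max K)^2\lesssim N^{-\varepsilon'}.\tag{19}$$

Together with (14), this shows that the expansion converges absolutely.

### Step 4: Averaging over the labels

Put $\lambda_1=\min\{1,2\lambda\}$ and $\Lambda_{ab}=\lambda_1^{\min\{{\rm dist}_{G^+}(a,b),\,2h\}}$. Let $X$ consist of the terminals and the nodes visited by $\mathcal D$, so that $|X|\le|\mathcal D|+4$. Let $F$ be the set of edges of $G^+$ that meet $X$. We claim that

$$\big|\mathbb E_s[\sigma_e\sigma_{e'}f_{\mathcal D}]\big|\le c^kw^{|\mathcal D|}\big(\Lambda_{xx'}\Lambda_{yy'}+\Lambda_{xy}\Lambda_{x'y'}+\Lambda_{xy'}\Lambda_{x'y}\big).\tag{20}$$

We also claim that the expectation vanishes unless every terminal is joined in $F$ to another terminal, possibly by a path of length zero.

We use the high-temperature expansion familiar from the Ising model. Given $\sigma$, the indicator $A_{e''}$ of an edge $e''\in F$ has density

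$$1+\lambda_{e''}\sigma_{e''}\,\vartheta(A_{e''})$$

relative to ${\rm Bernoulli}(1/\rho)$. Here $0\le\lambda_{e''}\le\lambda$, $\vartheta(1)=1$ and $\vartheta(0)=-1/(\rho-1)$. Under the reference law, $\mathbb E|\vartheta|\le2$. Expanding the product of these densities and averaging over $\sigma$ gives

$$\big|\mathbb E_s[\sigma_e\sigma_{e'}f_{\mathcal D}]\big|\le\bar f_{\mathcal D}\sum_{F'}(2\lambda)^{|F'|}.\tag{21}$$

The sum is over $F'\subseteq F$ whose set of odd-degree nodes is $\{x,y\}\triangle\{x',y'\}$. Each such $F'$ contains two edge-disjoint paths that pair up the terminals. This proves the vanishing claim, and it bounds $|F'|$ from below by the corresponding sum of two distances.

If $2\lambda>1$, then $\Lambda\equiv1$ and (20) is immediate. It is also immediate if $|X|>N^{1/13}$, because $\Lambda\ge N^{-1/2}$ and $\bar f_{\mathcal D}$ contains the factor $\exp(-\xi|\mathcal D|)$.

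In the remaining case, part 1 of Lemma 2 applies to subgraphs on $O(|X|)$ nodes. It shows that at most $2|X|+c$ nodes outside $X$ have two or more neighbors in $X$. The other nodes of $F$ outside $X$ are leaves and lie on no cycle. Also, $F$ has at most four components, since every piece of $\mathcal D$ contains a terminal.

By Lemma 2 again, the cycle rank of $F$ is $O(1+|\mathcal D|/L)$. The number of terms in (21) is at most $2$ raised to this rank, and hence at most $c\exp(\xi|\mathcal D|)$. This proves (20).

### Step 5: Summation

All terminals below range over $V\setminus U$. We split the terms into two classes.

*Class 1: Every terminal is the end of a leg.* The links form a bipartite multigraph between $\{x,y\}$ and $\{x',y'\}$ with no isolated terminal. Such a multigraph contains a perfect matching. By symmetry, take it to be $xx',yy'$.

Bound the other $2k-2$ links by $\max K$. By (14), (19) and (20), the sum over $k$ is geometric. The contribution to $\mathbb E_s\Psi^2$ is at most

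$$cp^2m\sum_{x,y,x',y'}K(x,x')K(y,y')\big(\Lambda_{xx'}\Lambda_{yy'}+\Lambda_{xy}\Lambda_{x'y'}+\Lambda_{xy'}\Lambda_{x'y}\big).$$

Let $\phi_u$ be the vector $\Gamma(u,\cdot)$ with its entries in $U$ set to zero. The last expression equals

$$cp^2m\sum_{u,v\in V_{\rm o}}\Big[(\phi_u^\top\Lambda\phi_u)(\phi_v^\top\Lambda\phi_v)+2(\phi_u^\top\Lambda\phi_v)^2\Big].\tag{22}$$

We have $\|\phi_u\|_1\le1/\xi$ and $\|\phi_u\|_2^2\lesssim d^{-h}$. Put $A^0=A^+-\rho p\mathbf1\mathbf1^\top$. Then

$$(A^+)^j=(A^0)^j+\rho p\sum_{i<j}(A^+)^i\mathbf1\mathbf1^\top(A^0)^{j-1-i}.$$

Use $\|A^0\|\le c\sqrt d$ for the first term. For the others, use that the absolute row sums of $A^+$ and $A^0$ are at most $2\Delta$. For $j\le2h\le L$, this gives

$$\phi_u^\top(A^+)^j\phi_v\lesssim d^{j/2-h}+d^j/N\lesssim d^{j/2-h}.$$

Entrywise, $\Lambda\le\lambda_1^{2h}\mathbf1\mathbf1^\top+\sum_{j<2h}\lambda_1^j(A^+)^j$. Since $\lambda\sqrt d\ge1$, it follows that $\phi_u^\top\Lambda\phi_v\lesssim\lambda^{2h}$. Hence (22) is

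$$\lesssim\frac{mn^2\lambda^{4h}}{N^2}=n\cdot\frac m{d^{4h}}\cdot\delta(d\lambda^2)^{2h}\cdot\frac{d^{2h}}N\le nN^{-2\varepsilon'}.\tag{23}$$

*Class 2: Some terminal, say $y$, is not the end of a leg.* We show that summing over $y$ costs a factor $N^{o(1)}$ instead of $N$.

Fix the patterns, the nodes $x,x',y'$, and all pieces that do not have the terminal $y$ as an end. Let $X_0$ be the set of nodes so fixed. By the vanishing claim, some middle piece with end $y$ must visit a node $z$ within distance two of $X_0$ in $G^+$. Indeed, along any path in $F$, successive nodes of $X$ are at most two steps apart. (If no piece ends at $y$, regard $y$ itself as a piece of length zero.)

There are at most $2\Delta^2|X_0|$ choices of $z$. The factor $|X_0|$ is absorbed by $\exp(-\xi|\mathcal D|)$. For given $z$, the total weight of the chosen piece, summed also over $y$, is at most

$$\sum_y\Gamma(y,z)\,\max_{z'}\Gamma(z,z')\le\xi^{-2}.$$

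Every other middle piece contributes at most $1/\xi$. The choice of piece is covered by the factors $q+2$ in (14).

All links now have the form $xx'$ or $xy'$, and there are at least two of them. Using the bound $\bar f_{\mathcal D}$, then (19) and (12), the contribution of this class is

$$\lesssim p^2m\sum_{x,x',y'}\big(K(x,x')+K(x,y')\big)^2\lesssim\frac{mn}{Nd^{2h}}=n\cdot\frac m{d^{4h}}\cdot\frac{d^{2h}}N\le nN^{-\varepsilon'}.\tag{24}$$

Bounds (23) and (24) are uniform in $s$ and over $\mathcal E$. Substituting them into (17) completes the proof. ∎

## Appendix G: Proof of Theorem 4

Let $h$ be the least integer with $d^{4h}\ge mN^{\varepsilon/2}$. Since $\gamma>1/2$, we have $m\le N^2$ and $2h\le L$. Also $nd^h\lesssim N^{1-\varepsilon/8}$, so Step 1 of Appendix F applies. It suffices to consider the data $\widetilde Y$. By the chain rule,

$$I(G;\widetilde Y,V_{\rm o})\le H(\sigma)+H(\mathcal I\mid V_{\rm o})+I(G;\widetilde Y\mid\sigma,\mathcal I).$$

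The first term is $N\log2$. On $\mathcal E$, the record $\mathcal I$ is determined by a list of $\lesssim nd^h$ edges and their states. The complement has probability at most $N^{-5}$. So the second term is $o(N)$.

For the third term, compare with Gaussian signals of covariance $\overline C=\mathbb E[C(G)\mid\sigma,\mathcal I]$. All covariances lie between $2I$ and $cI$, so the term is at most $cm\,\mathbb E\|C(G)-\overline C\|_{\rm F}^2$. By the Efron–Stein inequality, this is at most

$$cmp\,\mathbb E\sum_{e\ \rm outer}\|C(G+e)-C(G-e)\|_{\rm F}^2.$$

As in Step 2 of Appendix F, we may insert the factor $1\{e\notin G^+\}/(1-\rho p)$. The event $\mathcal E^c$ contributes $O(mpN^3N^{-5})=o(1)$. On $\mathcal E$, (15) and (12) give the bound

$$cmd\sum_{x\notin U}K(x,x)^2\lesssim mnd^{-3h}\le nd^h.$$

Hence $I(G;\widetilde Y,V_{\rm o})=O(N)$.

Every labeled graph has probability at most $(1-(1-\lambda_0)p)^{\binom N2}=\exp(-\Omega(Nd))$. Since $d\gg\log N$, every isomorphism class also has probability $\exp(-\Omega(Nd))$. Fano's inequality bounds the probability of learning the graph by $O(1/d)$. ∎
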